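# Stochastic target games with vanishing loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a game in which one player must bring a controlled diffusion to a target with probability one, whatever the opponent does. The coefficients are Lipschitz in the state and the action sets are compact. Without convexity, nondegeneracy or regular feedback selectors, we prove that every bounded continuous viscosity supersolution of the associated geometric equation can be enforced almost surely, up to an arbitrarily small error in its level, with finitely many switches. Under a tracking condition, which holds for instance when the range of the volatility matrix does not depend on the state, the almost-sure value is the limit of the values with controlled loss, is the smallest supersolution, and obeys a geometric dynamic programming principle. Without such a condition, the equation need not determine the value. An application to superhedging with uncertain coefficients, price impact and compact nonconvex constraints is given.

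## 1. Introduction

Two players act on a diffusion $Z$ in $\mathbb R^d$ whose coefficients are Lipschitz in the state. Both have compact action sets. The adverse player picks a control $\nu$. The first player answers with a nonanticipating strategy $\mathfrak u$ and wants to achieve
$$
g\big(Z^{\mathfrak u,\nu}_{t,z}(T)\big)\le c\quad\text{a.s. for all }\nu, \tag{1.1}
$$
where $g$ is bounded and uniformly continuous. Let $w(t,z)$ be the infimum of the levels $c$ for which this is possible. Bouchard, Moreau and Nutz [7] introduced target games with a constraint in expectation, such as
$$
\mathbb E\big[\big(g(Z^{\mathfrak u,\nu}_{t,z}(T))-c\big)^+\big]\le p\quad\text{for all }\nu. \tag{1.2}
$$
The *vanishing-loss value* $\underline w(t,z)$ is the infimum of the levels $c$ for which (1.2) can be met for every $p>0$. Clearly $\underline w\le w$. The converse is the difficult part. The strategies in (1.2) depend on $p$, each may miss the target widely with positive probability, and no compactness is available to produce a limit.

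Our goal is to pass from (1.2) to (1.1). The central result, Theorem 2.1, needs no further condition on the coefficients. If $\psi$ is a bounded continuous viscosity supersolution of the geometric equation of the game, then for each $\varepsilon>0$ the first player can keep $\psi(s,Z(s))\le\psi(t,z)+\varepsilon$ at all times, *almost surely* and against every $\nu$.

The strategy is built in stages. Since the equation is geometric, $(\psi-c)^+$ is a supersolution of the ordinary Isaacs equation for every $c$. A game with controlled loss therefore supplies a rule that keeps $\psi$ within any prescribed margin with probability at least $1/2$. When the margin is used up, we halve it and start again. The margins are summable, and almost surely only finitely many stages occur.

The function $\underline w$ is always the smallest supersolution (Theorem 3.1). Under a tracking condition (T), which holds for example when the range of the volatility matrix is independent of the state, we prove in Theorem 3.2 that $w=\underline w$ and that $w$ satisfies the geometric dynamic programming principle (GDP). We also show that any strategy with small enough expected loss can be altered on an event of small probability so that (1.1) holds at the level $c+\varepsilon$. A stochastic form of the Krasovskii–Subbotin alternative follows for all closed targets. These results apply even when the Hamiltonian is discontinuous and viscosity solutions are not unique.

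For general Lipschitz coefficients, $\underline w$ is the limit of the almost-sure values of games with a vanishingly small additional control of the volatility (Theorem 3.4). Some qualification of this kind is necessary: two games with identical Hamiltonians can have almost-sure values $0$ and $1$ on an open set (Proposition 3.6).

The dynamic programming theory of target problems is due to Soner and Touzi [18] and was extended to controlled loss in [6]. In these works and in [7], the subsolution property rests on Lipschitz selectors of the set of actions that cancel the normal volatility. Almost-sure games were treated by Bouchard and Nutz [8], and by Bayraktar and Li [4], who removed a concavity assumption of [8]. In both papers the first player controls a single scalar component, whose volatility is an invertible function of the action. They allow unbounded actions, which we do not treat.

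For one player, exact viability and representation results are known for weak solutions under convexity, where optimal controls come from compactness [2, 9, 10, 19]. The approximation of an essential supremum by expectations is used in [9], and optimality principles *in expectation* for viscosity supersolutions of Isaacs equations are in [20]. Theorems 2.1 and 3.2 appear to be new even without an adverse player. Two ideas are borrowed. Restarts with summable error budgets are familiar from the uniform approximation of stochastic integrals [1, 15]. Our inf-convolution is a second-order version of extremal aiming [11, 14].

Section 2 proves the verification theorem. Section 3 identifies the value of the game and shows the limits of the theory. Section 4 treats hedging.

## 2. Almost-sure verification

### 2.1. Problem statement

Let $T>0$ and let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfy the usual conditions and carry an $m$-dimensional $\mathbb F$-Brownian motion $W$. The filtration may be the one generated by $W$. Let $U,V$ be compact metric spaces and let $\mathcal U,\mathcal V$ be the sets of progressively measurable processes with values in $U$ and $V$.

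As in [7, 8], the set $\mathfrak U$ of strategies consists of the maps $\mathfrak u:\mathcal V\to\mathcal U$ with the following property: for all $\nu_1,\nu_2$ and $s$, we have $\mathfrak u[\nu_1]=\mathfrak u[\nu_2]$ on $(0,s]$ a.s. on the event where $\nu_1=\nu_2$ on $(0,s]$.

A *state process* is the solution of
$$
Z(s)=z+\int_t^s\mu(Z(r),u_r,\nu_r)\,dr+\int_t^s\sigma(Z(r),u_r,\nu_r)\,dW_r \tag{2.1}
$$
for some $(u,\nu)\in\mathcal U\times\mathcal V$. It is denoted $Z^{\mathfrak u,\nu}_{t,z}$ when $u=\mathfrak u[\nu]$. Throughout, $\mu$ and $\sigma$ are continuous on $\mathbb R^d\times U\times V$ and, for some $L>0$,
$$
|\mu(y,u,v)-\mu(z,u,v)|+|\sigma(y,u,v)-\sigma(z,u,v)|\le L|y-z|, \tag{2.2}
$$
with the Frobenius norm on $\mathbb R^{d\times m}$. The usual moment estimates then hold uniformly in the controls. Two state processes with the same initial condition agree as long as their controls agree.

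Fix countable dense sets $U_0\subset U$ and $V_0\subset V$, and a sequence of finite Borel partitions of $V$ whose mesh tends to zero. A *response* is a map $\beta:V\to U_0$ that is constant on the cells of one of these partitions. The set $\mathcal R$ of responses is countable. A *stopping rule* is a stopping time of the raw canonical filtration on $C([t,T];\mathbb R^d)$.

A *sample-and-hold strategy* consists of stopping rules $t=\tau_0\le\tau_1\le\dots\le T$ and $\mathcal R$-valued path functionals $\beta_i$ that are measurable at $\tau_i$. The action at time $s\in(\tau_i(Z),\tau_{i+1}(Z)]$ is $\beta_i(Z)(\nu_s)$, and (2.1) is solved interval by interval. We require that, for every $\nu$, almost surely $\tau_i(Z)=T$ for some $i$. With a fixed action up to time $t$, this defines an element of $\mathfrak U$. In contrast to the elementary strategies of [17], the number of switches need not be bounded.

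For $q\in\mathbb R^d$ and a symmetric matrix $A$, put
$$
F(z,q,A,u,v)=\mu(z,u,v)\cdot q+\tfrac12\operatorname{Tr}[\sigma\sigma^\top(z,u,v)A],
\qquad
\mathcal N(z,q,v)=\{u\in U:\sigma(z,u,v)^\top q=0\}.
$$
For $\lambda\ge0$, and with $\inf\emptyset=+\infty$, define
$$
H_\lambda(z,q,A)=\max_{v\in V}\min_{u\in U}\Big\{F+\frac\lambda2|\sigma^\top q|^2\Big\},
\qquad
H(z,q,A)=\sup_{v\in V}\ \inf_{u\in\mathcal N(z,q,v)}F .
$$
Each $H_\lambda$ is continuous. As $U$ is compact, $H_\lambda\uparrow H$ when $\lambda\to\infty$. The geometric equation of the game is
$$
-\partial_t\psi-H(z,D\psi,D^2\psi)=0. \tag{2.3}
$$

By a *supersolution* we mean a bounded lower semicontinuous function $\psi$ on $[0,T]\times\mathbb R^d$ that is a viscosity supersolution of (2.3) on $[0,T)\times\mathbb R^d$. Thus, if $\varphi$ is smooth and $\psi-\varphi$ has a local minimum at $(t,z)$ with $t<T$, then at that point
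$$
\text{for each }v\in V\text{ there is }u\in\mathcal N(z,D\varphi,v)\text{ with }\ \partial_t\varphi+F(z,D\varphi,D^2\varphi,u,v)\le0. \tag{2.4}
$$
We call $\psi$ *regular* if the functions $\psi(s,\cdot)$, $s\in[0,T]$, are uniformly equicontinuous on bounded sets. Continuous functions are regular. Regular functions may jump in time.

### 2.2. The verification theorem

**Theorem 2.1.** *Let $\psi$ be a regular supersolution, $(t,z)\in[0,T]\times\mathbb R^d$ and $\varepsilon>0$.*

*(i) There is a sample-and-hold strategy $\mathfrak u$ such that*
$$
\sup_{t\le s\le T}\psi\big(s,Z^{\mathfrak u,\nu}_{t,z}(s)\big)\le\psi(t,z)+\varepsilon\quad\text{a.s. for all }\nu\in\mathcal V .
$$

*(ii) Let $\theta$ be a stopping rule, and suppose that under $\mathfrak u_0\in\mathfrak U$ we have $\psi(\theta,Z(\theta))\le c$ a.s. for all $\nu$. Then there is $\mathfrak u\in\mathfrak U$, equal to $\mathfrak u_0$ up to $\theta$, under which $\psi(s,Z(s))\le c+\varepsilon$ on $[\theta,T]$ a.s. for all $\nu$.*

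*(iii) If $u$ in (2.4) can always be chosen independently of $v$, then the responses in (i) can be taken constant. The strategy then observes only $Z$.*

The proof is given in Section 2.4.

**Remark 2.2.** The strategy we construct for (i) does not depend on the probability space. By Girsanov's theorem, it remains successful if the adverse player adds an unobserved drift $\sigma\vartheta$, where $\vartheta$ is bounded and progressively measurable. The filtration problem described in [7, Remark 4.3] does not arise.

### 2.3. Games with expected loss

We use the standard comparison principle for the Isaacs equation
$$
-\partial_tK-H_0(z,DK,D^2K)=0; \tag{2.5}
$$
see [17, Section 4].

**(CP)** *Let $r\in(0,T]$. Let $K_1$ and $K_2$ be bounded on $[0,r]\times\mathbb R^d$, with $K_1$ an upper semicontinuous viscosity subsolution and $K_2$ a lower semicontinuous viscosity supersolution of (2.5) for $t<r$. If $K_1\le K_2$ at $t=r$, then $K_1\le K_2$. The same holds when $\max_v\min_u$ is replaced by $\min_u\max_v$ in $H_0$.*

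A *grid rule* on $[s,r]$ consists of times $s=t_0<\dots<t_n=r$ and Borel maps $\beta_i:\mathbb R^d\to\mathcal R$. It prescribes the response $\beta_i(Z(t_i))$ on $(t_i,t_{i+1}]$. An *adverse grid rule* prescribes in the same way an action $v_i(Z(t_i))\in V_0$.

Given $\mathfrak u$ and $\nu$, there is a control $\bar\nu$ that equals $\nu$ up to $s$ and then follows a given adverse grid rule along $Z^{\mathfrak u,\bar\nu}$. To see this, start with $\nu^0=\nu$, and let $\nu^{i+1}$ equal $\nu^i$ up to $t_i$ and $v_i(Z^{\mathfrak u,\nu^i}(t_i))$ afterwards. Since $\mathfrak u$ is nonanticipating, $\bar\nu=\nu^n$ has the required property.

The next lemma is a version of the discretization of Fleming and Souganidis [13].

**Lemma 2.3.** *Let $f$ be bounded and uniformly continuous and let $r\in(0,T]$. Equation (2.5) has a unique bounded continuous viscosity solution $K=K^r_f$ on $[0,r]\times\mathbb R^d$ with $K(r,\cdot)=f$.*

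*For $s<r$ and $R,\eta>0$, there are a grid rule and an adverse grid rule on $[s,r]$ with the following properties. Let $Z$ be a state process started no later than $s$, and let $B\in\mathcal F_s$ be an event on which $|Z(s)|\le R$.*

*(a) If the grid rule is followed on $B$, then $\mathbb E[f(Z(r))|\mathcal F_s]\le K(s,Z(s))+\eta$ on $B$.*

*(b) If the adverse grid rule is followed on $B$, then $\mathbb E[f(Z(r))|\mathcal F_s]\ge K(s,Z(s))-\eta$ on $B$.*

*Consequently, for $t\le s\le r$ and all $\mathfrak u,\nu$,*
$$
\mathbb E\big[K(s,Z^{\mathfrak u,\nu}_{t,z}(s))\big]\le\sup_{\bar\nu\in\mathcal V}\mathbb E\big[f(Z^{\mathfrak u,\bar\nu}_{t,z}(r))\big], \tag{2.6}
$$
*and*
$$
K(t,z)=\inf_{\mathfrak u\in\mathfrak U}\sup_{\nu\in\mathcal V}\mathbb E\big[f(Z^{\mathfrak u,\nu}_{t,z}(r))\big]. \tag{2.7}
$$

*Proof.* By uniform approximation and (CP), we may assume that $f$ is Lipschitz. For $h>0$, $\beta\in\mathcal R$ and $v\in V_0$, define
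$$
S^\beta_h\phi(z)=\sup_\nu\mathbb E\big[\phi(Z^{\beta(\nu),\nu}_{0,z}(h))\big],\qquad
S^v_h\phi(z)=\inf_u\mathbb E\big[\phi(Z^{u,v}_{0,z}(h))\big],
$$
where $\nu$ and $u$ range over all controls on all stochastic bases. Let $S_h^+=\inf_\beta S_h^\beta$ and $S_h^-=\sup_vS_h^v$.

These operators are monotone and commute with the addition of constants. By (2.2), they multiply Lipschitz constants by at most $e^{Ch}$. If $\varphi$ is smooth and bounded with bounded derivatives, Itô's formula gives, locally uniformly as $h\to0$,
$$
h^{-1}\big(S_h^\pm[\varphi(t+h,\cdot)](z)-\varphi(t,z)\big)\to\partial_t\varphi+H_0(z,D\varphi,D^2\varphi).
$$
For $S_h^+$ we have used that $\inf_{\beta\in\mathcal R}\sup_vF(\cdot,\beta(v),v)=H_0$, by uniform continuity in $(u,v)$.

Put $K_h^\pm(t,\cdot)=(S_h^\pm)^{\lceil(r-t)/h\rceil}f$. These functions are bounded by $\|f\|_\infty$. By monotonicity and consistency, their upper and lower relaxed limits are a subsolution and a supersolution of (2.5) for $t<r$; see [3].

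To check the terminal condition, fix $z_0$ and $\delta>0$, and choose $M$ such that $|f(z)-f(z_0)|\le\delta+M|z-z_0|^2$. For a constant $C=C(z_0)$ and all controls,
$$
\mathbb E|Z_{0,z}(h)-z_0|^2\le e^{Ch}(|z-z_0|^2+Ch).
$$
Induction gives
$$
|(S_h^\pm)^nf(z)-f(z_0)|\le\delta+Me^{Cnh}(|z-z_0|^2+Cnh).
$$
All the relaxed limits therefore equal $f$ at $t=r$. By (CP), $K_h^+$ and $K_h^-$ converge locally uniformly to the unique solution $K$.

Next, let $\phi$ be bounded and Lipschitz. If a state process uses $\beta$ on $(t',t'+h]$ on an event of $\mathcal F_{t'}$, then on that event
$$
\mathbb E[\phi(Z(t'+h))|\mathcal F_{t'}]\le S_h^\beta\phi(Z(t')). \tag{2.8}
$$
For a deterministic value of $Z(t')$, this holds because the increments of $W$ after $t'$ remain Brownian when we condition on an event of $\mathcal F_{t'}$. The inequality extends to countably valued $Z(t')$ by locality, and then to general $Z(t')$ by the Lipschitz estimate. The reverse inequality holds for $S_h^v$ when the adverse action is $v$.

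Take $h=(r-s)/n$ so small that $|K_h^\pm(s,z)-K(s,z)|\le\eta/2$ for $|z|\le R$, and let $t_i=s+ih$. Let $\beta_i(z)$ be the first response, in a fixed enumeration, such that
$$
S_h^{\beta}[K_h^+(t_{i+1},\cdot)](z)\le K_h^+(t_i,z)+\frac{\eta}{2n}.
$$
This choice is Borel, and iterating (2.8) proves (a). The same argument with $S_h^-$ proves (b).

Letting $\eta\to0$ and $R\to\infty$ in (b) gives (2.6). Finally, (2.7) follows from (a) and (2.6) with $s=t$. $\square$

**Lemma 2.4.** *If $\psi$ is a supersolution and $\Phi:\mathbb R\to\mathbb R$ is continuous and nondecreasing, then $\Phi\circ\psi$ is a supersolution. In particular, it is a viscosity supersolution of (2.5).*

*Proof.* For $a>0$ and $b\in\mathbb R$ we have $H(z,aq,aA+b\,qq^\top)=aH(z,q,A)$. This proves the claim when $\Phi$ is a smooth increasing diffeomorphism. A general $\Phi$ is a uniform limit of such maps on the range of $\psi$. Being a supersolution for $H$ is the same as being one for every $H_\lambda$. The latter property is stable under uniform limits, because $H_\lambda$ is continuous [12, Section 6]. $\square$

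### 2.4. Proof of Theorem 2.1

*Step 1. For all $R,\delta>0$, there is $\rho>0$ such that*
$$
\psi(s',z')\le\psi(s,z)+\delta\quad\text{whenever }|z|\le R,\ |z'-z|\le\rho,\ 0\le s'-s\le\rho. \tag{2.9}
$$

Since $\psi$ is bounded and regular, there is $M$ such that, for all $s'$, all $|z|\le R$ and all $y$,
$$
\psi(s',y)\ge f(y):=\psi(s',z)-\delta/3-M(|y-z|\wedge1).
$$
For $s<s'$, (CP), (2.7) and the moment estimates yield
$$
\psi(s,z)\ge K_f^{s'}(s,z)\ge\psi(s',z)-\delta/3-MC_R\sqrt{s'-s}.
$$
Using regularity once more to pass from $z$ to $z'$, we obtain (2.9).

*Step 2. Let $c\in\mathbb R$ and $\delta,R>0$. There is a grid rule on $[0,T]$ with the following property. Let $Z$ be a state process, $\theta$ a stopping time and $B\in\mathcal F_\theta$. Suppose that, on $B$, we have $|Z(\theta)|\le R$ and $\psi(\theta,Z(\theta))\le c$, and the rule is followed from the first grid time $\ge\theta$. Then*
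$$
\mathbb P\Big(B\cap\Big\{\sup_{\theta\le s\le T}\psi(s,Z(s))\ge c+\delta\Big\}\Big)\le\tfrac12\,\mathbb P(B). \tag{2.10}
$$

The moment estimates give $R'\ge R$, depending only on $R$, such that $\sup_{[\theta,T]}|Z|\le R'$ with probability at least $5/6$ given $B$. Let $\rho$ be as in Step 1 for $(R',\delta/4)$.

For an integer $n$, say that $Z$ is *calm up to $s$* if $|Z|\le R'$ on $[\theta,s]$ and $|Z(r')-Z(r)|\le\rho$ for all $r,r'\in[\theta,s]$ with $|r'-r|\le T/n$. By Kolmogorov's criterion, we can fix $n\ge T/\rho$, depending only on $R$ and $\rho$, such that $Z$ is calm up to $T$ with probability at least $2/3$ given $B$. If $Z$ is calm up to $s$, then
$$
\psi(r',Z(r'))\le\psi(r,Z(r))+\delta/4\quad\text{for }\theta\le r\le r'\le s,\ r'-r\le T/n. \tag{2.11}
$$

Set $s_j=jT/n$, $\eta=\delta/(24n^2)$ and $\chi=(\psi-c-\delta/4)^+$. Let $\zeta:\mathbb R^d\to[0,1]$ be continuous, compactly supported and equal to $1$ on $\{|z|\le R'\}$. The functions $f_j=\zeta\chi(s_j,\cdot)$ are bounded and uniformly continuous. By Lemma 2.4 and (CP), $K^{s_{j+1}}_{f_{j+1}}\le\chi$.

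On $[s_j,s_{j+1}]$ we use the grid rule of Lemma 2.3(a) for $(f_{j+1},R',\eta)$. Joining these rules gives a grid rule on $[0,T]$ that depends only on $c,\delta,R$.

To prove (2.10), define
$$
B_j=B\cap\{\theta\le s_j\}\cap\{Z\text{ is calm up to }s_j\}\in\mathcal F_{s_j},\qquad
a_j=\mathbb E\big[\chi(s_j,Z(s_j))\mathbf 1_{B_j}\big].
$$
Then $a_0=0$. On $B_{j+1}\setminus B_j$ we have $s_j<\theta\le s_{j+1}$, so $\chi(s_{j+1},Z(s_{j+1}))=0$ there by (2.11). Hence
$$
a_{j+1}\le\mathbb E\big[f_{j+1}(Z(s_{j+1}))\mathbf 1_{B_j}\big]\le a_j+\eta\,\mathbb P(B).
$$
It follows that $a_j\le n\eta\,\mathbb P(B)$. Markov's inequality now gives
$$
\mathbb P\Big(\bigcup_{j}B_j\cap\{\chi(s_j,Z(s_j))>\delta/4\}\Big)\le\frac{4n^2\eta}{\delta}\,\mathbb P(B)=\tfrac16\,\mathbb P(B).
$$
Thus, with probability at least $1/2$ given $B$, the process is calm up to $T$ and $\psi(s_j,Z(s_j))\le c+\delta/2$ for all $s_j\ge\theta$. On that event, (2.11) shows that $\psi(s,Z(s))\le c+3\delta/4$ on $[\theta,T]$.

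*Step 3. Assertions (i) and (ii) hold.*

Let $\theta_0=\theta$. For (i), take $\theta_0=t$ and $c=\psi(t,z)$. Put $c_k=c+\varepsilon(1-2^{-k})$.

Suppose that the strategy has been defined up to a stopping rule $\theta_k$ with $\psi(\theta_k,Z(\theta_k))\le c_k$. Let $R_k$ be the least integer greater than $|Z(\theta_k)|$, and take the rule of Step 2 for $(c_k,c_{k+1}-c_k,R_k)$. Play a fixed action in $U_0$ until its first grid time $\ge\theta_k$, and then follow the rule. End this stage at
$$
\theta_{k+1}=\inf\{s\ge\theta_k:M_k(s)\ge c_{k+1}\}\wedge T,
\qquad M_k(s)=\sup_{\theta_k\le r\le s}\psi(r,Z(r)).
$$
By lower semicontinuity, the supremum can be taken over a countable set, so $M_k$ is adapted. By Step 1, $M_k$ is continuous along every continuous path. Therefore $\theta_{k+1}$ is a stopping rule and
$$
\psi(s,Z(s))\le c_{k+1}\quad\text{on }[\theta_k,\theta_{k+1}]. \tag{2.12}
$$
In particular, the construction can be continued.

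Fix $\nu$. Consider the auxiliary state process that keeps the rule of stage $k$ until $T$. It agrees with $Z$ up to $\theta_{k+1}$. Apply (2.10) to this process with $B=\{\theta_k<T,\ R_k=R\}$, and sum over $R$. We obtain
$$
\mathbb P(\theta_{k+1}<T)\le\tfrac12\,\mathbb P(\theta_k<T).
$$
So almost surely $\theta_k=T$ for some $k$. Each stage has finitely many switches, and all decisions after $\theta_0$ are functionals of the past of $Z$. The strategy thus belongs to $\mathfrak U$, and it is of sample-and-hold type in case (i). The required bound follows from (2.12) and $c_k<c+\varepsilon$.

*Step 4. Assertion (iii) holds.*

Let $\bar H_\lambda$ be defined like $H_\lambda$, with $\min_u\max_v$ in place of $\max_v\min_u$. By compactness,
$$
\bar H_\lambda\uparrow\bar H:=\inf\Big\{\max_vF:\ u\in\bigcap_v\mathcal N(z,q,v)\Big\}.
$$
The hypothesis says that $\psi$ is a supersolution for $\bar H$. The proof of Lemma 2.4 applies to $\bar H$, so the function $\chi$ of Step 2 is a supersolution for $\bar H_0$.

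If $\mathcal R$ is replaced by the set of constant responses, the scheme $S_h^+$ is consistent with $\bar H_0$. Hence Lemma 2.3(a) holds with constant responses for the solution of the corresponding Isaacs equation. Step 1 remains valid, and Steps 2 and 3 apply without change. $\square$

## 3. The value of the almost-sure game

From now on, $g:\mathbb R^d\to\mathbb R$ is bounded and uniformly continuous, and $w,\underline w$ are defined through (1.1) and (1.2). We write $K_f=K_f^T$. By (2.7),
$$
\underline w(t,z)=\inf\{c:K_{(g-c)^+}(t,z)=0\}. \tag{3.1}
$$
In particular, $\underline w$ depends only on $g$ and $H_0$.

### 3.1. PDE for the vanishing-loss value

For $\lambda>0$, consider the risk-sensitive value
$$
w_\lambda(t,z)=\frac1\lambda\log\inf_{\mathfrak u}\sup_\nu\mathbb E\big[e^{\lambda g(Z^{\mathfrak u,\nu}_{t,z}(T))}\big].
$$
A star denotes the upper semicontinuous envelope.

**Theorem 3.1.** *We have $w_\lambda\uparrow\underline w$ as $\lambda\to\infty$, and $\underline w$ is the smallest supersolution $\psi$ with $\psi(T,\cdot)\ge g$. Moreover, $\underline w^*$ is a viscosity subsolution of $-\partial_t\varphi-H^*(z,D\varphi,D^2\varphi)\le0$ on $[0,T)\times\mathbb R^d$.*

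*Proof.* By (2.7), $e^{\lambda w_\lambda}=K_{e^{\lambda g}}$. Hence $w_\lambda$ is continuous, bounded by $\|g\|_\infty$ and equal to $g$ at $T$, and it solves (2.3) with $H_\lambda$ in place of $H$.

By Jensen's inequality, $w_\lambda$ increases to a limit $w_\infty$. This limit is lower semicontinuous and coincides with the lower relaxed limit. For $\lambda\ge\lambda_0$, the function $w_\lambda$ is a supersolution for $H_{\lambda_0}$, and by stability so is $w_\infty$. As $\lambda_0$ is arbitrary, $w_\infty$ is a supersolution.

If $\psi$ is a supersolution with $\psi(T,\cdot)\ge g$, then Lemma 2.4 and (CP) give $e^{\lambda\psi}\ge K_{e^{\lambda g}}$. Thus $\psi\ge w_\infty$.

The same two results give $K_{(g-c)^+}\le(w_\infty-c)^+$, so $\underline w\le w_\infty$ by (3.1). Conversely, $e^{\lambda g}\le e^{\lambda c}+C_\lambda(g-c)^+$ for some constant $C_\lambda$. Hence $K_{(g-c)^+}(t,z)=0$ implies $w_\lambda(t,z)\le c$. We conclude that $\underline w=w_\infty$.

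The last assertion follows by Perron's argument [12, Section 4]. Suppose that $\underline w^*-\varphi$ has a strict local maximum, equal to zero, at a point with $t<T$ where $\partial_t\varphi+H^*<0$. Then $\varphi$ is a classical supersolution on a small ball around that point. For small $\eta>0$, we have $\varphi-\eta\ge\underline w$ on the part of this ball outside the ball of half the radius. Replacing $\underline w$ by $\underline w\wedge(\varphi-\eta)$ on the ball gives a supersolution with the same terminal values that is smaller at some point. This contradicts minimality. $\square$

Minimality cannot be replaced by uniqueness. If $U$ is finite and $\sigma$ never vanishes, then $H^*\equiv+\infty$, and $\underline w+T-t$ is another viscosity solution.

### 3.2. From vanishing loss to almost-sure constraints

**Assumption (T).** There are $\kappa,\rho_0>0$ such that, whenever $|y-z|\le\rho_0$, $v\in V$ and $u\in\mathcal N(z,y-z,v)$, some $u'\in\mathcal N(y,y-z,v)$ satisfies
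$$
(y-z)\cdot\big(\mu(y,u',v)-\mu(z,u,v)\big)+|\sigma(y,u',v)-\sigma(z,u,v)|^2\le\kappa|y-z|^2. \tag{3.2}
$$

The assumption holds with $u'=u$ if the range of $\sigma(z,u,v)$ does not depend on $z$. It also holds if $\mu,\sigma$ are uniformly Lipschitz in $u$ and $z\mapsto\mathcal N(z,q,v)$ is Lipschitz for the Hausdorff distance, uniformly in $v$ and $|q|=1$. No regularity in $q$ or $v$ is required, and $\mathcal N$ may be empty.

**Theorem 3.2.** *Under (T), $\underline w$ is regular. Whenever $\underline w$ is regular, the following hold for all $(t,z)$.*

*(i) $w(t,z)=\underline w(t,z)$. In particular, $w$ is the smallest supersolution that dominates $g$ at $T$. For every $c>w(t,z)$, a sample-and-hold strategy achieves (1.1).*

*(ii) (GDP) For every stopping rule $\tau$, evaluated along $Z=Z^{\mathfrak u,\nu}_{t,z}$,*
$$
w(t,z)=\inf\{c:\text{ there is }\mathfrak u\in\mathfrak U\text{ with }w(\tau,Z(\tau))\le c\text{ a.s. for all }\nu\}.
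$$

*(iii) For all $c\in\mathbb R$ and $\varepsilon\in(0,1)$, there is $p>0$ with the following property. If $\mathfrak u\in\mathfrak U$ satisfies (1.2), then there is $\bar{\mathfrak u}\in\mathfrak U$ such that, for all $\nu$,*
$$
g\big(Z^{\bar{\mathfrak u},\nu}_{t,z}(T)\big)\le c+\varepsilon\ \text{ a.s.}\qquad\text{and}\qquad\mathbb P\big(\bar{\mathfrak u}[\nu]\ne\mathfrak u[\nu]\big)\le\varepsilon .
$$

By (3.1), it follows that under (T) the value $w$ does not depend on the filtration. It is also unchanged by any modification of the game that preserves $H_0$ and our standing assumptions. This is a relaxation theorem for almost-sure constraints.

**Corollary 3.3.** *Assume (T), and let $G\subset\mathbb R^d$ be closed and nonempty. For each $(t,z)$ with $t<T$, exactly one of the following holds.*

*(a) For every $\varepsilon>0$, a sample-and-hold strategy ensures $\operatorname{dist}(Z(T),G)\le\varepsilon$ a.s. for all $\nu$.*

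*(b) There are $\varepsilon>0$ and one adverse grid rule that ensures $\mathbb P(\operatorname{dist}(Z(T),G)>\varepsilon)\ge\varepsilon$ against all $\mathfrak u\in\mathfrak U$.*

To treat general coefficients, we enlarge the game. For $\delta\ge0$, let $w^\delta$ and $\underline w^\delta$ be the two values when the first player chooses $(u,e)\in U\times\{e\in\mathbb R^{d\times m}:|e|\le\delta\}$, the drift is $\mu(z,u,v)$ and the volatility is $\sigma(z,u,v)+e$.

**Theorem 3.4.** *Without Assumption (T), $w^\delta\uparrow\underline w$ pointwise as $\delta\downarrow0$. Moreover, for all $\delta>0$ outside a countable set, $w^\delta=\underline w^\delta$ Lebesgue-almost everywhere.*

### 3.3. Proofs

Consider a second system $(U',\mu',\sigma')$ as in Section 2.1, with the same $V$, and mark its objects by primes. We say that it *tracks* the first system if (T) holds with $\mathcal N',\mu',\sigma'$ in place of $\mathcal N,\mu,\sigma$ at the point $y$. Thus (T) says that the system tracks itself.

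**Lemma 3.5.** *Suppose that the second system tracks the first, and let $\psi$ be a supersolution for the first. For $n>2\|\psi\|_\infty/\rho_0^2$, the function*
$$
\psi_n(t,y)=\min_z\{\psi(t,z)+a(t)|y-z|^2\},\qquad a(t)=ne^{2\kappa(T-t)},
$$
*is a regular supersolution for the second system. Consequently, $w'\le\underline w$.*

*Proof.* Every minimizer satisfies $|y-z|^2\le2\|\psi\|_\infty/n\le\rho_0^2$. Hence $\psi_n$ is bounded, lower semicontinuous, and Lipschitz in $y$ uniformly in $t$.

Let $\psi_n-\varphi$ have a local minimum, equal to zero, at $(t_0,y_0)$ with $t_0<T$. Let $z_0$ be a minimizer for this point, and put $\Delta=y_0-z_0$ and $a=a(t_0)$. For $(t,y)$ near $(t_0,y_0)$ and all $z$,
$$
\psi(t,z)\ge\varphi(t,y)-a(t)|y-z|^2,
$$
with equality at $(t_0,y_0,z_0)$. Varying $y$ alone gives
$$
q:=D\varphi(t_0,y_0)=2a\Delta,\qquad A:=D^2\varphi(t_0,y_0)\le2aI .
$$

Set $M=4a(4aI-A)^{-1}$ and $y(z)=y_0+M(z-z_0)$. The function
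$$
\phi(t,z)=\varphi(t,y(z))-a(t)|y(z)-z|^2
$$
touches $\psi$ from below at $(t_0,z_0)$. At that point,
$$
\partial_t\phi=\partial_t\varphi+2\kappa a|\Delta|^2,\qquad D\phi=q,\qquad
X:=D^2\phi=M^\top AM-2a(M-I)^\top(M-I).
$$
The concave function $\xi'\mapsto A\xi'\cdot\xi'-4a|\xi'-\xi|^2$ is maximal at $\xi'=M\xi$, and its value there is at most $X\xi\cdot\xi$. Therefore
$$
A\xi'\cdot\xi'\le X\xi\cdot\xi+4a|\xi'-\xi|^2\quad\text{for all }\xi,\xi'\in\mathbb R^d. \tag{3.3}
$$

Fix $v$. By (2.4), there is $u\in\mathcal N(z_0,\Delta,v)$ with $\partial_t\phi+F(z_0,q,X,u,v)\le0$. Choose $u'\in\mathcal N'(y_0,\Delta,v)$ by the tracking property. Apply (3.3) to the columns of $\sigma(z_0,u,v)$ and $\sigma'(y_0,u',v)$, and use (3.2). This gives
$$
F'(y_0,q,A,u',v)\le F(z_0,q,X,u,v)+2\kappa a|\Delta|^2 .
$$
Hence $\partial_t\varphi+F'(y_0,q,A,u',v)\le0$, which is (2.4) for the second system.

Now take $\psi=\underline w$. Since $g$ is uniformly continuous, $\psi_n(T,\cdot)\ge g-\varepsilon_n$ with $\varepsilon_n\to0$. Theorem 2.1 yields $w'\le\psi_n+\varepsilon_n\le\underline w+\varepsilon_n$. $\square$

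*Proof of Theorem 3.2.* Assume (T) and take $\psi=\underline w$ in Lemma 3.5. By minimality, $\underline w-\varepsilon_n\le\psi_n\le\underline w$. So $\underline w$ is a uniform limit of regular functions and is itself regular. In the rest of the proof we assume only that $\underline w$ is regular.

(i) Apply Theorem 2.1(i) to $\psi=\underline w$, and recall that $\underline w(T,\cdot)=g$ and $\underline w\le w$.

(ii) The inequality "$\ge$" follows from Theorem 2.1(i), and "$\le$" from Theorem 2.1(ii), both with $\psi=w$.

(iii) Let $K=K_{(g-c)^+}$. This function is continuous and nonnegative, and by (3.1) it is positive wherever $w>c$. If $\mathfrak u$ satisfies (1.2), then (2.6) gives
$$
\mathbb E[K(s,Z(s))]\le p\quad\text{for all }s\in[t,T]\text{ and all }\nu. \tag{3.4}
$$

As in Step 2 of Section 2.4, choose $R'\ge|z|$ and times $t=s_0\le\dots\le s_n=T$, independent of the controls, with the following property. Outside an event of probability at most $\varepsilon/2$, we have $|Z|\le R'$ and
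$$
w(s,Z(s))\le w(s_j,Z(s_j))+\varepsilon/8\quad\text{for }s\in[s_j,s_{j+1}],\ j<n.
$$
The sets $\{y:|y|\le R',\ w(s_j,y)\ge c+\varepsilon/4\}$ are compact. So there is $\alpha>0$ such that $K(s_j,\cdot)\ge\alpha$ on the $j$th set, for every $j$. Put $p=\alpha\varepsilon/(2n+2)$.

Since $p<\alpha$, (3.4) at $s=t$ shows that $w(t,z)<c+\varepsilon/4$. Let $\theta$ be the first time at which the running supremum of $w(s,Z(s))$ reaches $c+\varepsilon/2$, capped at $T$. By (3.4) and Markov's inequality at the times $s_j$,
$$
\mathbb P(\theta<T)\le\varepsilon/2+(n+1)p/\alpha=\varepsilon .
$$
The running supremum is continuous, so $w(\theta,Z(\theta))\le c+\varepsilon/2$. Theorem 2.1(ii), with margin $\varepsilon/2$, now provides $\bar{\mathfrak u}$. $\square$

*Proof of Corollary 3.3.* The two statements exclude each other. Let $g=\operatorname{dist}(\cdot,G)\wedge1$. If $K_g(t,z)=0$, then $\underline w(t,z)=0$, and Theorem 3.2(i) gives (a). Otherwise, write $K_g(t,z)=3\varepsilon$. Lemma 2.3(b) gives an adverse grid rule with $\mathbb E[g(Z(T))]\ge2\varepsilon$ against every strategy. As $g\le1$, this implies (b). $\square$

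*Proof of Theorem 3.4.* Let $0\le\delta<\delta'$. The $\delta'$-system tracks the $\delta$-system with $\rho_0=(\delta'-\delta)/L$ and $\kappa=L$. Indeed, we can answer $(u,e)$ by $(u,e+\sigma(z,u,v)-\sigma(y,u,v))$, which reproduces the volatility exactly. Lemma 3.5 gives
$$
\underline w^{\delta'}\le w^{\delta'}\le\underline w^{\delta}. \tag{3.5}
$$
In particular, $w^\delta\le\underline w$ for $\delta>0$.

Dropping the component $e$ from a strategy of the $\delta$-game changes $Z(T)$ by at most $C\delta$ in $L^2$. Therefore $\liminf_{\delta\to0}w_\lambda^\delta\ge w_\lambda$ for each $\lambda$. Since $w^\delta\ge\underline w^\delta\ge w^\delta_\lambda$, the first assertion follows from Theorem 3.1.

The function $\delta\mapsto\iint\underline w^\delta(t,z)e^{-|z|}\,dz\,dt$ is monotone, hence continuous outside a countable set. At a continuity point $\delta'>0$, the right-hand side of (3.5) decreases almost everywhere to $\underline w^{\delta'}$ as $\delta\uparrow\delta'$. This proves the second assertion. $\square$

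### 3.4. Sharpness and examples

Consider the system without adverse player
$$
dX=u\,ds+(S^+\wedge|X|)\,dW,\qquad dS=ds,\qquad g(x,\xi)=|x|\wedge1,
$$
started from $(X,S)(t)=(x,\xi)$. Its coefficients satisfy (2.2).

**Proposition 3.6.** *The action sets $U=[-1,1]$ and $U=\{-1,1\}$ give the same $H$, the same $H_\lambda$ and the same functions $K_f$. On the open set $\{|x|<-\xi<T-t\}$, we have $w=0$ for the first set and $w=1$ for the second.*

*Proof.* The Hamiltonians agree because $F$ is affine in $u$ and $\sigma$ does not depend on $u$. Hence the functions $K_f$ agree too.

Let $t_1=t-\xi<T$. There is no noise before $t_1$. With $U=[-1,1]$, we can steer $X$ to zero by time $t_1$ and then use $u=0$. Thus $w=0$.

Now let $u$ be any control with values in $\{-1,1\}$. The process $X$ cannot vanish a.s. on all of $[t_1,T]$, since this would force $u=0$. So there are $r\in(t_1,T)$ and $a>0$ such that $\mathbb P(|X(r)|>2a)>0$. By symmetry, we may assume that $B=\{X(r)>2a\}$ has positive probability.

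Let $\theta$ be the first time after $r$ at which $X\le a$, capped at $T$. On $B$ and during $[r,\theta]$, the volatility lies between $(r-t_1)\wedge a$ and $T$. Put $N=1/(T-r)$. By Girsanov's theorem, there is $\mathbb Q\sim\mathbb P(\cdot|B)$ under which
$$
X(s)=X(r)+2N(s-r)+M(s)\quad\text{on }[r,\theta],
$$
where $M$ is a martingale with $M(r)=0$ and $d\langle M\rangle\le T^2ds$. The exponential martingale inequality gives
$$
\mathbb Q\big(M(s)\le-a-N(s-r)\text{ for some }s\in[r,\theta]\big)\le e^{-2aN/T^2}<1 .
$$
On the complementary event, $X(s)>a+N(s-r)$ on $[r,\theta]$. There $\theta=T$ and $X(T)>1$. Hence $w=1$. $\square$

Thus, under (2.2) alone, no description in terms of these Hamiltonians can identify $w$.

**Remark 3.7.** The error $\varepsilon$ cannot be removed, even under (T). In the classical example $\dot x=u\in\{-1,1\}$, $\dot y=|x|$, started at the origin, one can achieve $y(T)\le\varepsilon$ for every $\varepsilon>0$, but not $y(T)\le0$.

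**Remark 3.8.** Let $2\le k\le d$. Let $V$ be the set of $d\times k$ matrices with orthonormal columns, $U$ the unit sphere of $\mathbb R^k$, $m=1$, $\mu=0$ and $\sigma=\sqrt2\,vu$. Then (T) holds. By the Courant–Fischer formula, for $q\neq0$, $H(z,q,A)$ is the $(k-1)$th largest eigenvalue of $A$ on $q^\perp$. Theorem 3.2 thus gives an almost-sure representation, in any filtration, of the minimal supersolution for motion by any one principal curvature. For $2<k<d$, the operator is neither convex nor concave. Discrete games based on the same formula appear in [5].

## 4. Application to hedging with price impact and constraints

Let $U\subset\mathbb R^n$ be a compact set of admissible positions with $0\in U$. It need not be convex. For example, it may limit the number of assets held, or exclude trading in some components. Prices and wealth follow
$$
dX=b(X,u,\nu)\,ds+\Sigma(X,u,\nu)\,dW,\qquad dY=u\cdot dX,
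$$
with $m=n$. We assume that $b$ and $\Sigma$ are bounded, continuous and uniformly Lipschitz in $x$, and that $\Sigma$ has a bounded inverse. The dependence on $u$ represents price impact and need only be continuous.

For a bounded, uniformly continuous payoff $f$, the superhedging price and the price with expected shortfall at most $p>0$ are
$$
\gamma(t,x)=\inf\{y:\exists\,\mathfrak u\in\mathfrak U\text{ with }Y(T)\ge f(X(T))\text{ a.s. for all }\nu\},
$$
$$
\gamma_p(t,x)=\inf\{y:\exists\,\mathfrak u\in\mathfrak U\text{ with }\mathbb E[(f(X(T))-Y(T))^+]\le p\text{ for all }\nu\}.
$$
In the absence of both price impact and uncertainty, nonconvex constraints can be handled by the constrained backward equations of [16].

**Theorem 4.1.** *Under these assumptions:*

*(i) $\gamma_p\uparrow\gamma$ pointwise as $p\downarrow0$.*

*(ii) $\gamma$ is the smallest bounded lower semicontinuous function $\pi$ with $\pi(T,\cdot)\ge f$ such that, whenever a smooth $\varphi$ touches $\pi$ from below at $(t,x)$ with $t<T$,*
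$$
D\varphi\in U\qquad\text{and}\qquad
\partial_t\varphi+\tfrac12\max_{v\in V}\operatorname{Tr}\big[\Sigma\Sigma^\top(x,D\varphi,v)D^2\varphi\big]\le0. \tag{4.1}
$$
*In particular, $\gamma$ does not depend on $b$.*

*(iii) From any $y>\gamma(t,x)$, the claim can be superhedged by a strategy that observes only the prices and almost surely trades finitely many times.*

The authors of [7] ask, after their Theorem 4.1, what happens if the investor sees only the price trajectories. By (iii), this restriction does not change the superhedging price in the present model.

### 4.1. Proof of Theorem 4.1

Let $Z=(X,Y)$, and let $J_u:\mathbb R^n\to\mathbb R^{n+1}$ be the map $\xi\mapsto(\xi,u\cdot\xi)$. Then $\mu=J_ub$ and $\sigma=J_u\Sigma$. The range of $\sigma$ is that of $J_u$, so (T) holds.

The strategy $u=0$ shows that $\gamma\le\sup f$. For any controls, $Y$ is a martingale under an equivalent measure, so $\gamma\ge\inf f$. Take $g(x,y)=\arctan(f(x)-y)$. As the coefficients do not depend on $y$, Theorem 3.2 gives
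$$
\underline w(t,x,y)=w(t,x,y)=\arctan(\gamma(t,x)-y). \tag{4.2}
$$

*Step 1. Let $\pi$ be bounded and lower semicontinuous. Then $\arctan(\pi-y)$ is a supersolution if and only if $\pi$ satisfies (4.1). In that case, $u$ in (2.4) can be chosen independently of $v$.*

By the invariance of $H$ used in Lemma 2.4, we may test $\pi-y$ instead of $\arctan(\pi-y)$. For $q=(\xi,-1)$, we have
$$
\sigma^\top q=\Sigma^\top(\xi-u),\qquad\mu\cdot q=b\cdot(\xi-u).
$$
Hence $\mathcal N(z,q,v)=U\cap\{\xi\}$ for all $v$, and the drift term vanishes on this set. If $\varphi$ touches $\pi$ from below, then (2.4) for the test function $\varphi-y$ is exactly (4.1).

Conversely, suppose that $\pi$ satisfies (4.1), and let $\phi$ touch $\pi-y$ from below at $(t_0,x_0,y_0)$. Then $\partial_y\phi=-1$ at that point. Put $u=D_x\phi(t_0,x_0,y_0)$ and $y(x)=y_0+u\cdot(x-x_0)$. The function
$$
\varphi(t,x)=\phi(t,x,y(x))+y(x)
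$$
touches $\pi$ from below at $(t_0,x_0)$, with $\partial_t\varphi=\partial_t\phi$, $D\varphi=u$ and $D^2\varphi=J_u^\top D^2\phi\,J_u$. So (4.1) gives (2.4), with this same $u$ for every $v$.

*Step 2. Conclusion.*

Assertion (ii) follows from Step 1, (4.2) and Theorem 3.1.

If $y>\gamma(t,x)$, then $w(t,x,y)<0$. Theorem 2.1(iii), applied to $\psi=w$ with $\varepsilon=-w(t,x,y)$, gives a piecewise constant position with $Y(T)\ge f(X(T))$ a.s. for all $\nu$. The strategy observes only $(X,Y)$. Since $Y-y$ is a finite sum of earlier positions times price increments, it is determined by the past of $X$. This proves (iii).

Finally, $\gamma_p\le\gamma$, and $\gamma_p$ increases as $p$ decreases. Let $y>\sup_{p>0}\gamma_p(t,x)$. Since $g^+(x,y)\le(f(x)-y)^+$, condition (1.2) can be met with $c=0$ for every $p>0$. Thus $\underline w(t,x,y)\le0$, and (4.2) gives $\gamma(t,x)\le y$. This proves (i). $\square$

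## References

[1] Bank, P. and Baum, D. (2004). Hedging and portfolio optimization in financial markets with a large trader. *Math. Finance* **14** 1–18.

[2] Bardi, M. and Jensen, R. (2002). A geometric characterization of viable sets for controlled degenerate diffusions. *Set-Valued Anal.* **10** 129–141.

[3] Barles, G. and Souganidis, P. E. (1991). Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Anal.* **4** 271–283.

[4] Bayraktar, E. and Li, J. (2016). Stochastic Perron for stochastic target games. *Ann. Appl. Probab.* **26** 1082–1110.

[5] Blanc, P. and Rossi, J. D. (2019). Games for eigenvalues of the Hessian and concave/convex envelopes. *J. Math. Pures Appl.* **127** 192–215.

[6] Bouchard, B., Elie, R. and Touzi, N. (2009). Stochastic target problems with controlled loss. *SIAM J. Control Optim.* **48** 3123–3150.

[7] Bouchard, B., Moreau, L. and Nutz, M. (2014). Stochastic target games with controlled loss. *Ann. Appl. Probab.* **24** 899–934.

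[8] Bouchard, B. and Nutz, M. (2016). Stochastic target games and dynamic programming via regularized viscosity solutions. *Math. Oper. Res.* **41** 109–124.

[9] Buckdahn, R., Cardaliaguet, P. and Quincampoix, M. (2001). A representation formula for the mean curvature motion. *SIAM J. Math. Anal.* **33** 827–846.

[10] Buckdahn, R., Peng, S., Quincampoix, M. and Rainer, C. (1998). Existence of stochastic control under state constraints. *C. R. Acad. Sci. Paris Sér. I Math.* **327** 17–22.

[11] Clarke, F. H., Ledyaev, Yu. S., Sontag, E. D. and Subbotin, A. I. (1997). Asymptotic controllability implies feedback stabilization. *IEEE Trans. Automat. Control* **42** 1394–1407.

[12] Crandall, M. G., Ishii, H. and Lions, P.-L. (1992). User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.* **27** 1–67.

[13] Fleming, W. H. and Souganidis, P. E. (1989). On the existence of value functions of two-player, zero-sum stochastic differential games. *Indiana Univ. Math. J.* **38** 293–314.

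[14] Krasovskii, N. N. and Subbotin, A. I. (1988). *Game-Theoretical Control Problems.* Springer, New York.

[15] Levental, S. and Skorohod, A. V. (1997). On the possibility of hedging options in the presence of transaction costs. *Ann. Appl. Probab.* **7** 410–443.

[16] Peng, S. (1999). Monotonic limit theorem of BSDE and nonlinear decomposition theorem of Doob–Meyer's type. *Probab. Theory Related Fields* **113** 473–499.

[17] Sîrbu, M. (2014). Stochastic Perron's method and elementary strategies for zero-sum differential games. *SIAM J. Control Optim.* **52** 1693–1711.

[18] Soner, H. M. and Touzi, N. (2002). Dynamic programming for stochastic target problems and geometric flows. *J. Eur. Math. Soc.* **4** 201–236.

[19] Soner, H. M. and Touzi, N. (2003). A stochastic representation for mean curvature type geometric flows. *Ann. Probab.* **31** 1145–1165.

[20] Święch, A. (1996). Another approach to the existence of value functions of stochastic differential games. *J. Math. Anal. Appl.* **204** 884–897.
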